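# EXACT CONDITIONS FOR CONVERGENCE OF THE PARTITION FUNCTION IN THE GAUSSIAN WORD EMBEDDING MODEL

Claude

*Autonomous unpublished manuscript*

**Key words:** word embeddings, partition function, WORD2VEC, uniform law of large numbers, Zipf's law.

**AMS Mathematics Subject Classification:** 68T50, 60F05.

**Abstract.** We study the partition function of WORD2VEC when word vectors are i.i.d. centered Gaussian vectors and context vectors are their linear images. Mynbaev and Assylbekov proved mean square convergence to 1 for covariance matrices of norm $o(d^{-2})$, where $d$ is the dimension. We replace this condition by a necessary and sufficient one. We then allow the partition function to grow and, for a growing vocabulary, characterize when the normalized partition functions of all words converge in probability simultaneously. The covariance, the linear map and the word frequencies are arbitrary. The necessity part of this criterion assumes that the rarest word makes a negligible contribution to its own normalized partition function. For Zipf-type frequencies, under a trace condition, the criterion gives explicit thresholds.

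## 1 Introduction and main results

Static embedding models such as WORD2VEC [16] attach fixed vectors to words and describe co-occurrence through inner products. They are simple enough to be analyzed mathematically, and much of that analysis [1, 2] rests on one approximation: the normalizing sum of the model, called the partition function, is treated as a constant. Once this is granted, inner products reproduce pointwise mutual information up to a shift, as in [15].

A theorem justifying this approximation should

- allow vectors long enough for their inner products to matter,
- allow very unequal word frequencies,
- hold for all words at once, since it is used to derive an identity between matrices.

We start from the convergence theorem of K. Mynbaev and Zh. Assylbekov [17], which treats short vectors and one word at a time. We find the exact range in which its conclusion holds, and then prove a criterion that meets all three requirements.

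### 1.1 Notation

Vectors and matrices are set in bold. As in [17], $\|\cdot\|_2$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ is the operator norm. We write $\mathbb V$ for variance, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The symbols $\xi_i$ denote independent standard normal variables, and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$ is a vector in $\mathbb R^d$.

All parameters may depend on $d$, and limits are taken as $d\to\infty$. Convergence in probability is denoted by $\xrightarrow{p}$. The abbreviation "w.h.p." means "with probability tending to 1".

### 1.2 The model and earlier results

The vocabulary is $\mathcal W=\{1,\dots,n\}$, $n\ge2$, with unigram probabilities $p_1\ge\dots\ge p_n>0$. Put
$$L=\log n,\qquad \ell_i=\log(1/p_i).$$
Word $i$ has a word vector $\mathbf w_i\in\mathbb R^d$ and a context vector $\mathbf c_i\in\mathbb R^d$. It appears near word $j$ with probability
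$$p(i\mid j)=\frac{p_ie^{\mathbf w_j^\top\mathbf c_i}}{Z_j},\qquad Z_j=\sum_{i=1}^np_ie^{\mathbf w_j^\top\mathbf c_i}.$$

Assylbekov and Takhanov [2] took $\mathbf w_i\sim\mathcal N(\mathbf 0,\mathbf I/d)$, $\mathbf c_i=\mathbf Q\mathbf w_i$ with $\mathbf Q$ orthogonal, and $p_k\propto k^{\alpha-1}$. They argued that all $Z_j$ are close to 1, as a step towards the conjecture that $\mathbf Q$ reflects about half of the coordinates. We do not address that conjecture. In [17] it is proved that $\mathbb E[Z_j]\to1$ and $\mathbb V[Z_j]\to0$ if the covariance matrix of the word vectors has norm $o(d^{-2})$. This excludes the covariance $\mathbf I/d$.

Related sums have been studied elsewhere. In the latent discourse model, the partition function concentrates for most discourse vectors [1, 12]. Embeddings of bounded norm are treated in [7]. The closest results on simultaneous convergence concern softmax attention [9, 10, 11]. They give rates of convergence for all rows, for equal weights, independent isotropic Gaussian queries and keys, and scores of bounded variance. Growing scores in fixed dimension are studied in [19]. For one row and equal weights, the sum is essentially that of the random energy model, whose law of large numbers is classical [3, 5]. We know of no earlier necessary and sufficient condition for simultaneous convergence.

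Our proof of such a condition has three steps.

(i) Conditioning on $\mathbf w_j$ turns $Z_j$ into a weighted lognormal sum. We analyze it by a truncation familiar from importance sampling [6] and channel resolvability [8].

(ii) We show that truncated sums converge uniformly in $j$, and that only boundedly many terms of each sum are affected by the truncation. A union bound over $j$ is not enough in general, because all the sums share the vectors of the frequent words.

(iii) For necessity, we apply the second moment method to a weighted count of large terms, in the spirit of the work of Latała and Zinn on $U$-statistics [13].

### 1.3 Main results

**Assumption 1.** The vectors $\mathbf w_1,\dots,\mathbf w_n$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf\Sigma)$, where $\mathbf\Sigma$ is any nonnegative definite matrix.

**Assumption 2.** $\mathbf c_i=\mathbf Q\mathbf w_i$, where $\mathbf Q$ is any real matrix such that $\mathbf M:=\mathbf\Sigma^{1/2}\mathbf Q\mathbf\Sigma^{1/2}\ne\mathbf 0$.

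Both assumptions are in force throughout. Put
$$\tau=\|\mathbf M\|_2,\quad \kappa=\|\mathbf M^\top\mathbf M\|_2,\quad s=\|\mathbf M\|,\quad t=\operatorname{Tr}\mathbf M,\quad z=e^{\tau^2/2}.$$
Then $s^2\le\kappa\le s\tau$. The number $\tau^2$ is the variance of $\mathbf w_j^\top\mathbf c_i$ for $i\ne j$. If $\kappa\to0$, then $\mathbb E[e^{\mathbf w_j^\top\mathbf c_i}]=z(1+o(1))$ for $i\neq j$ by Lemma 2.1 below, so $z$ is the natural normalization.

**Theorem 1.1.** *The relations $\max_j|\mathbb E[Z_j]-1|\to0$ and $\max_j\mathbb V[Z_j]\to0$ hold together if and only if*
$$\tau\to0\quad\text{and}\quad p_1(e^t-1)\to0.$$

For orthogonal $\mathbf Q$ we have $\tau\le\sqrt d\,\|\mathbf\Sigma\|$ and $|t|\le d\|\mathbf\Sigma\|$, so this contains the theorem of [17]. If also $\mathbf\Sigma=\sigma^2\mathbf I$ and $\operatorname{Tr}\mathbf Q=0$, the exact condition is $\sigma^2=o(d^{-1/2})$, whereas [17] requires $\sigma^2=o(d^{-2})$.

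Next we drop the requirement $\tau\to0$. Call a word $j=j(d)$ *regular* if
$$p_j\to0\quad\text{and}\quad p_je^{\mathbf w_j^\top\mathbf c_j}/z\xrightarrow{p}0.$$
The variable $\mathbf w_j^\top\mathbf c_j$ has mean $t$ and variance at most $2\tau^2$. Hence the rarest word $n$ is regular if $n\to\infty$ and $t\le L/2$. Every word is regular if $p_1\to0$ and $t$ is bounded above. Define
$$D(u)=\sum_{i=1}^np_i\,\Phi\Big(\frac u2-\frac{1+\ell_i}{u}\Big)\quad(u>0),\qquad D(0)=0.$$

**Theorem 1.2.** *Let $j$ be a regular word.*

(i) *$Z_j/z\xrightarrow{p}1$ if and only if $\kappa\to0$ and $D(\tau)\to0$.*

(ii) *If $\kappa\to0$ and $\tau\to\infty$, then $Z_j/z-(1-D(\tau))\xrightarrow{p}0$.*

The principal result concerns the relation
$$\max_{j\in\mathcal W}\big|Z_j/z-1\big|\xrightarrow{p}0.\tag{1.1}$$
It says that $\log(p(i\mid j)/p_i)-(\mathbf w_j^\top\mathbf c_i-\tau^2/2)\xrightarrow{p}0$ uniformly over all pairs of words. Put
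$$R=\|\mathbf M\mathbf g\|_2,\qquad \eta=\kappa\sqrt L+s^2L,\qquad b_i(\varepsilon)=\frac{\tau^2}2+\log\Big(1+\frac\varepsilon{p_i}\Big),$$
and consider three deterministic conditions.

**(A)** $\eta\to0$, and $\tau^2\le2L$ for all large $d$.

**(B)** For every $\varepsilon>0$,
$$\Lambda(\varepsilon):=\sum_{i=1}^n\mathbb E\min\big\{1,\ n\bar\Phi\big(b_i(\varepsilon)/R\big)\big\}\to0.$$

**(C)** For every $\varepsilon>0$,
$$\sum_{i=1}^nP\big(p_i\,|e^{\mathbf g^\top\mathbf M\mathbf g}/z-1|>\varepsilon\big)\to0.$$

**Theorem 1.3.** *Let $n\to\infty$. Conditions* (A)–(C) *imply* (1.1). *Conversely, if* (1.1) *holds and the word $n$ is regular, then* (A)–(C) *hold.*

Condition (C) itself makes the word $n$ regular. Regularity cannot be omitted from the converse (Remark 6.1). For power-law frequencies the criterion becomes explicit.

**Corollary 1.1.** *Let $n\to\infty$, let $t$ be bounded above, and let $\tau/\sqrt L\to\beta_0<\infty$. Let $p_k\propto k^{\alpha-1}$ with fixed $\alpha\in[0,1]$, and let $j=j(d)$ be any word.*

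(i) *Suppose $\alpha>0$. If $\kappa\to0$, then $Z_j/z\xrightarrow{p}1$ for $\beta_0<\sqrt2$, and $Z_j/z\xrightarrow{p}0$ for $\beta_0>\sqrt2$. Relation* (1.1) *holds if $\eta\to0$ and $\beta_0<\beta_*(\alpha)$. It fails if $\eta\not\to0$ or $\beta_0>\beta_*(\alpha)$. Here*
$$\beta_*(\alpha)=\begin{cases}\sqrt2\,(1-\sqrt{1-\alpha}),&0<\alpha\le(\sqrt5-1)/2,\\ \sqrt{2(2\alpha-1)(1-\alpha)/\alpha},&(\sqrt5-1)/2\le\alpha\le1/\sqrt2,\\ 2-\sqrt2,&1/\sqrt2\le\alpha\le1.\end{cases}$$

(ii) *Suppose $\alpha=0$ (the classical Zipf law). If $\kappa\to0$, then $Z_j/z\xrightarrow{p}\max\{0,1-\beta_0^2/2\}$. Relation* (1.1) *holds if and only if $s^2L\to0$ and $\log L-\tau\sqrt{2L}\to+\infty$.*

In the model of [2] we have $\tau^2=s=1/d$, $\kappa=d^{-3/2}$ and $|t|\le1$. Thus, for $\alpha>0$ and $n\to\infty$, the relation $\max_j|Z_j-1|\xrightarrow{p}0$ holds exactly when $\log n=o(d^2)$. For $\alpha=0$ it holds exactly when $\log\log n-\sqrt{2(\log n)/d}\to+\infty$.

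Section 2 collects auxiliary statements. Theorems 1.1 and 1.2 are proved in Sections 3 and 4, the two halves of Theorem 1.3 in Sections 5 and 6, and Corollary 1.1 in Section 7.

## 2 Auxiliary statements

Write $\mathbf w_i=\mathbf\Sigma^{1/2}\mathbf g_i$ with independent standard normal vectors $\mathbf g_i$, and set
$$X_{ji}=\mathbf g_j^\top\mathbf M\mathbf g_i,\quad \tau_j=\|\mathbf M^\top\mathbf g_j\|_2,\quad T_{ji}=\frac{p_ie^{X_{ji}}}z,\quad Y_j=\sum_{i\ne j}T_{ji}.$$
Then $Z_j/z=Y_j+T_{jj}$. Given $\mathbf g_j$, the variables $X_{ji}$, $i\ne j$, are i.i.d. $\mathcal N(0,\tau_j^2)$. Given $\mathbf g_i$, the variables $X_{ji}$, $j\ne i$, are i.i.d. $\mathcal N(0,\|\mathbf M\mathbf g_i\|_2^2)$. Both $\tau_j$ and $\|\mathbf M\mathbf g_i\|_2$ are distributed as $R$.

We use four standard inequalities.

- *Paley–Zygmund.* If $X\ge0$ and $0\le\theta<1$, then $P(X>\theta\,\mathbb EX)\ge(1-\theta)^2(\mathbb EX)^2/\mathbb EX^2$.
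- *Bennett* [4, Theorem 2.9]. A sum of independent $[0,y]$-valued variables, with variance at most $v$, deviates from its mean by more than $\varepsilon$ with probability at most $2(ev/(\varepsilon y))^{\varepsilon/y}$.
- *Contraction* [14, Theorem 4.12]. If $\varphi_i$ are 1-Lipschitz with $\varphi_i(0)=0$, and $\epsilon_i$ are independent random signs, then $\mathbb E\max_{\mathbf x}|\sum_i\epsilon_i\varphi_i(x_i)|\le2\,\mathbb E\max_{\mathbf x}|\sum_i\epsilon_ix_i|$, with $\mathbf x$ ranging over any finite set.
- *Gaussian concentration* [4, Theorem 5.6], applied to the $s$-Lipschitz function $R$ of $\mathbf g$:
$$P(R>\tau+s\sqrt{2x})\le e^{-x},\qquad x>0.\tag{2.1}$$

The first lemma is also standard.

**Lemma 2.1.** *Let $\mathbf A$ be symmetric and $U=\mathbf g^\top\mathbf A\mathbf g-\operatorname{Tr}\mathbf A$.*

(i) *If $2|\lambda|\|\mathbf A\|<1$, then*
$$0\le\log\mathbb Ee^{\lambda U}\le\frac{\lambda^2\|\mathbf A\|_2^2}{1-2|\lambda|\|\mathbf A\|}.$$
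*If also $\lambda\ge0$ and $\mathbf A$ is nonnegative definite, then $\log\mathbb Ee^{\lambda U}\ge\lambda^2\|\mathbf A\|_2^2$.*

(ii) *$P(|U|>3\|\mathbf A\|_2\sqrt x+4\|\mathbf A\|x)\le2e^{-x}$ for $x>0$.*

(iii) *For an absolute constant $c_0>0$ and either sign, $P(\pm U\ge c_0\|\mathbf A\|_2)\ge c_0$.*

*Proof.* If $a_k$ are the eigenvalues of $\mathbf A$, then $\log\mathbb Ee^{\lambda U}=\sum_k\sum_{m\ge2}(2\lambda a_k)^m/(2m)$. Together with Jensen's inequality, this gives (i). For (ii), apply Markov's inequality to $e^{\pm\lambda U}$ with $\lambda=\min\{\sqrt x/\|\mathbf A\|_2,\,1/(4\|\mathbf A\|)\}$.

For (iii), we have $\mathbb EU^2=2\|\mathbf A\|_2^2$ and $\mathbb EU^4\le60\|\mathbf A\|_2^4$. By Hölder's inequality, $\mathbb E|U|\ge\|\mathbf A\|_2/3$. The positive and negative parts of $U$ both have mean $\mathbb E|U|/2$, and we apply the Paley–Zygmund inequality to each. □

We apply the lemma to $R^2-\tau^2$, for which the two norms of $\mathbf A$ are $\kappa$ and $s^2$. We also apply it to $X_{jj}-t$, for which they are at most $\tau$ and $s$. Taking $x=4L$ in (ii) gives
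$$P(|R^2-\tau^2|>16\eta)\le2n^{-4}.\tag{2.2}$$
Call $\mathbf g_j$ *typical* if $|\tau_j^2-\tau^2|\le16\eta$. If $n\to\infty$, then w.h.p. all $\mathbf g_j$ are typical. By (iii), $P(R\ge\tau)\ge c_0$, and so
$$\Lambda(\varepsilon)\ge c_0\sum_i\min\{1,\ n\bar\Phi(b_i(\varepsilon)/\tau)\}.\tag{2.3}$$

For $u\ge0$ put $T_i=p_ie^{u\xi_i-u^2/2}$, $W(u)=\sum_iT_i$ and $\Delta(u)=\mathbb E|W(u)-1|$. By Jensen's inequality,
$$\mathbb E\Big|\sum_{i\in I}(T_i-p_i)\Big|\le\Delta(u)\quad\text{for every }I\subset\mathcal W.\tag{2.4}$$

**Lemma 2.2.** *Let $u=u(d)\ge0$ be deterministic.*

(i) *The function $D$ is Lipschitz on $[0,\infty)$ with an absolute constant.*

(ii) *If $u\to\infty$, then $W(u)-(1-D(u))\xrightarrow{p}0$.*

(iii) *The statements $W(u)\xrightarrow{p}1$, $\Delta(u)\to0$ and $D(u)\to0$ are equivalent.*

*Proof.* (i) Put $y=(1+\ell_i)/u$ and $x=u/2-y$. The derivative of $\Phi(x)$ in $u$ is $\Phi'(x)(1/2+y/u)$. For $u\ge1$ the last factor equals $1-x/u\le1+|x|$. For $u\le1$ it is at most $1/2+y^2\le1/2+(1+|x|)^2$. So the derivative is bounded.

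(ii) For real $b$,
$$\sum_i\mathbb E[T_i;\,T_i>e^b]=\sum_ip_i\Phi\Big(\frac u2-\frac{b+\ell_i}u\Big).$$
For $b=\pm\sqrt u$ this equals $D(u)+o(1)$. Hence the terms with $e^{-\sqrt u}<T_i\le e^{\sqrt u}$ have total mean $o(1)$. The sum of the smaller terms has mean $1-D(u)+o(1)$ and variance at most $e^{-\sqrt u}$. A larger term occurs with probability at most $e^{-\sqrt u}$, by Markov's inequality.

(iii) The first two statements are equivalent because $\Delta(u)=2\,\mathbb E(1-W(u))_+$. To compare them with the third, pass to subsequences on which $u\to u_0\in[0,\infty]$. The case $u_0=\infty$ follows from (ii).

If $u_0<\infty$, then $\mathbb EW(u)^4\le e^{6u^2}$ is bounded. So $W(u)\xrightarrow{p}1$ if and only if $\mathbb V[W(u)]=(e^{u^2}-1)\sum_ip_i^2\to0$. For $u_0=0$, both this relation and $D(u)\to0$ hold. For $0<u_0<\infty$, both are equivalent to $p_1\to0$. □

**Lemma 2.3.** *Let $\psi_i$ be $\lambda_i$-Lipschitz with $\psi_i(0)=0$, and put $f_{ji}=\psi_i(X_{ji})-\mathbb E[\psi_i(X_{ji})\mid\mathbf g_j]$. Then*
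$$\mathbb E\max_j\Big|\sum_{i\ne j}f_{ji}\Big|\le16\,\tau\sqrt{2\log(2n)}\,\Big(\sum_i\lambda_i^2\Big)^{1/2}.$$

*Proof.* We use decoupling by a random subset, as in [18, Section 6.1]. If $I$ is a uniformly random subset of $\mathcal W$, then
$$\sum_{i\ne j}f_{ji}=4\,\mathbb E_I\Big[1_{\{j\notin I\}}\sum_{i\in I}f_{ji}\Big].$$
So the left side of the lemma is at most $4\max_I\mathbb E\max_{j\notin I}|\sum_{i\in I}f_{ji}|$.

Fix $I$ and condition on $(\mathbf g_j)_{j\notin I}$. The vectors $(f_{ji})_{j\notin I}$, $i\in I$, are then independent and centered. Symmetrization and contraction each cost a factor 2, which gives
$$\mathbb E\max_{j\notin I}\Big|\sum_{i\in I}f_{ji}\Big|\le4\,\mathbb E\max_{j\notin I}\Big|\mathbf g_j^\top\mathbf M\sum_{i\in I}\epsilon_i\lambda_i\mathbf g_i\Big|.$$
The last sum is distributed as $(\sum_{i\in I}\lambda_i^2)^{1/2}\mathbf g$ and is independent of $(\mathbf g_j)_{j\notin I}$. It remains to use $\mathbb ER\le\tau$ and $\mathbb E\max_{j\le n}|\xi_j|\le\sqrt{2\log(2n)}$. □

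## 3 Convergence of means and variances in Theorem 1.1

The two relations in the theorem amount to $\max_j\|Z_j-1\|_{L^2}\to0$.

Let $\tau\le1/8$. For $i\ne j$ we have $\mathbb Ee^{X_{ji}}\ge1$, and $\mathbb Ee^{2X_{ji}}=\mathbb Ee^{2R^2}=1+O(\tau^2)$ by Lemma 2.1(i). Thus $\|e^{X_{ji}}-1\|_{L^2}=O(\tau)$. In the same way, $\|e^{X_{jj}-t}-1\|_{L^2}=O(\tau)$. Therefore, with an absolute constant $C$,
$$\|Z_j-1-p_j(e^t-1)\|_{L^2}\le C\tau(1+p_je^t)\le C\tau(2+p_j|e^t-1|).\tag{3.1}$$
This proves sufficiency.

Conversely, Jensen's inequality and conditioning on $\mathbf g_n$ give
$$\mathbb E[Z_n]\ge\Big(1-\frac1n\Big)e^{\tau^2/2},\qquad \mathbb V[Z_n]\ge p_1^2\,\mathbb E\big(e^{2R^2}-e^{R^2}\big)\ge\frac{\tau^2}{n^2}.$$
The first bound forces $\tau\to0$ along subsequences with $n\to\infty$. The second does so along subsequences with bounded $n$. Hence $\tau\to0$, and (3.1) with $j=1$ gives $p_1(e^t-1)\to0$. □

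## 4 Convergence for one word in Theorem 1.2

By regularity, $Z_j/z-Y_j\xrightarrow{p}0$. Moreover, $Y_j$ is distributed as
$$e^{(R^2-\tau^2)/2}\sum_{i\ne j}p_ie^{R\xi_i-R^2/2},$$
with $R$ independent of the $\xi_i$. The sum differs from $W(R)$ by a nonnegative term of mean $p_j\to0$.

Suppose $\kappa\to0$. Then $\mathbb V[R^2]=2\kappa^2\to0$, so $R^2-\tau^2\xrightarrow{p}0$ and $R-\tau\xrightarrow{p}0$. Lemma 2.2 applies to every deterministic sequence $u$ with $u-\tau\to0$, and $D(u)-D(\tau)\to0$ for such sequences. Conditioning on $R$ proves (ii) and the sufficiency in (i).

Now let $Z_j/z\xrightarrow{p}1$, and suppose $\kappa\ge\kappa_0>0$ along a subsequence. With probability at least $c_0$ we have $\tau_j^2\le\tau^2-c_0\kappa_0$. On this event $\mathbb E[Y_j\mid\mathbf g_j]\le e^{-c_0\kappa_0/2}$. By Markov's inequality, $P(Y_j\le e^{-c_0\kappa_0/4})$ is then bounded away from zero, a contradiction.

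So $\kappa\to0$ and $W(R)\xrightarrow{p}1$. By independence, there is a deterministic sequence $u$ with $u-\tau\to0$ and $W(u)\xrightarrow{p}1$. Lemma 2.2 gives $D(\tau)\to0$. □

## 5 Sufficiency of the conditions in Theorem 1.3

Put $H=\tau\sqrt L$ and $\beta=\tau/\sqrt L$, so that $\tau^2=\beta H$. The inequality $X_{ji}>b_i(\varepsilon)$ is the same as $T_{ji}>p_i+\varepsilon$. Conditioning on $\mathbf g_i$ and taking union bounds, we get
$$P(T_{ji}>p_i+\varepsilon\text{ for some }i\ne j)\le\Lambda(\varepsilon).\tag{5.1}$$

Under (B), inequality (2.3) gives $n\bar\Phi(b_1(\varepsilon)/\tau)\to0$. On the other hand, $n\bar\Phi(x)\to\infty$ at $x=\sqrt{2L}(1-L^{-1}\log L)$. Hence, for each $\varepsilon>0$ and large $d$,
$$b_1(\varepsilon)\ge\sqrt2\,H\,(1-L^{-1}\log L).\tag{5.2}$$

**Lemma 5.1.** *Suppose $n\to\infty$,* (A) *and* (B) *hold, and $\liminf H>0$. Then*
$$p_1\to0,\qquad \ell_1\ge(\sqrt2-\beta/2-o(1))H,\qquad \limsup\beta<\sqrt2.$$

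*Proof.* Since $\beta\le\sqrt2$, inequality (5.2) gives
$$\log(1+\varepsilon/p_1)\ge(\sqrt2-\beta/2-o(1))H\ge H/2.$$
As $\varepsilon$ is arbitrary, $p_1\to0$. For $\varepsilon=1/2$ and large $d$, the left side is at most $\ell_1$. This proves the second claim.

Suppose $\beta\to\sqrt2$ along a subsequence. Then $p_1\le n^{-1+o(1)}$. The words with $p_i\ge1/(2n)$ carry at least half of the mass, so there are $n^{1-o(1)}$ of them. Each has $b_i(1)\le(2+o(1))L$, and hence $n\bar\Phi(b_i(1)/\tau)\ge n^{-o(1)}$. By (2.3), this contradicts (B). □

**Lemma 5.2.** *If $n\to\infty$ and* (A), (B) *hold, then $\max_j|Y_j-(1-p_j)|\xrightarrow{p}0$.*

*Proof.* By passing to subsequences and using Lemma 5.1, it suffices to treat three cases. In Cases 2 and 3 we have $p_1\to0$, so (5.1) gives
$$\max_{i\ne j}T_{ji}\xrightarrow{p}0.\tag{5.3}$$

*Case 1: $H\to0$.* Here $z\to1$. Let $\xi^*=\max_{j\le n}|\xi_j|$ be independent of $R$. Then
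$$\mathbb E\max_j|zY_j-(1-p_j)|\le\sum_ip_i\,\mathbb E\max_{j\ne i}|e^{X_{ji}}-1|\le\mathbb Ee^{R\xi^*}-1.$$
We have $R\xi^*\le\frac H2\big(R^2/\tau^2+(\xi^*)^2/L\big)$, and $R^2/\tau^2$ is a convex combination of squared standard normal variables. Also $\mathbb Ee^{(\xi^*)^2/4}\le\sqrt2\,n$. Jensen's inequality gives
$$\mathbb Ee^{R\xi^*}\le(1-H)^{-1/2}(\sqrt2\,n)^{2H/L}\to1.$$

*Case 2: $\liminf H>0$ and $\beta\to0$.* Here $\ell_1\to\infty$, and $\ell_1\ge H$ for large $d$. Put
$$Y_j'=\frac1z\sum_{i\ne j}p_ie^{\min(X_{ji},\,\ell_i/4)}.$$

*Step 1.* We show that $Y_j'-(1-p_j)\xrightarrow{p}0$ uniformly in $j$. The function $\psi_i(x)=p_i(e^{\min(x,\ell_i/4)}-1)/z$ is $p_i^{3/4}$-Lipschitz. By Lemma 2.3,
$$\mathbb E\max_j\big|Y_j'-\mathbb E[Y_j'\mid\mathbf g_j]\big|=O(Hp_1^{1/4})=O(\ell_1e^{-\ell_1/4})\to0.$$
Further, for $i\ne j$,
$$e^{\tau_j^2/2}\,\Phi\Big(\frac{\ell_1/4-\tau_j^2}{\tau_j}\Big)\le\mathbb E\big[e^{\min(X_{ji},\ell_i/4)}\mid\mathbf g_j\big]\le e^{\tau_j^2/2}.$$
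For typical $\mathbf g_j$ we have $\tau_j^2=\beta H+o(1)=o(\ell_1)$. So both bounds equal $z(1+o(1))$, uniformly in $i$ and $j$. This completes Step 1.

*Step 2.* We show that w.h.p., for every $j$, fewer than $m=50$ indices $i\ne j$ satisfy $X_{ji}>\ell_i/4$. For a set $I$ of $m$ words, put
$$\ell_I=\sum_{i\in I}\ell_i,\qquad \mathbf g_I=m^{-1/2}\sum_{i\in I}\mathbf g_i\sim\mathcal N(\mathbf 0,\mathbf I).$$
By (2.1) and the normal tail bound, each of the inequalities
$$\|\mathbf M\mathbf g_I\|_2\le\tau+2s\sqrt{\ell_I},\qquad \max_{j\notin I}\mathbf g_j^\top\mathbf M\mathbf g_I\le\|\mathbf M\mathbf g_I\|_2\sqrt{2L+4\ell_I}$$
fails with probability at most $e^{-2\ell_I}$. Since $\sum_Ie^{-2\ell_I}\le(\sum_ip_i^2)^m\le p_1\to0$, w.h.p. both hold for all $I$.

On this event, using $\ell_I\ge m\ell_1\ge mH$, we obtain for all $I$ and all $j\notin I$
$$\begin{aligned}\frac1{\ell_I}\sum_{i\in I}X_{ji}&\le\frac{\sqrt m}{\ell_I}\big(\tau+2s\sqrt{\ell_I}\big)\big(\sqrt{2L}+2\sqrt{\ell_I}\big)\\&\le\sqrt{2/m}+2\sqrt\beta+2s\sqrt{2L/\ell_1}+4s\sqrt m=\frac15+o(1).\end{aligned}$$
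The right side is eventually below $1/4$, which proves the claim.

By Step 2, w.h.p. $0\le Y_j-Y_j'\le50\max_{i\ne j}T_{ji}$ for all $j$. Step 1 and (5.3) complete this case.

*Case 3: $\beta\to\beta_0\in(0,\sqrt2)$.* By Lemma 5.1, there is a constant $\theta\in(0,1)$ with $\ell_1\ge\tau^2/2+2\theta L$ for large $d$. Condition on a typical $\mathbf g_j$. Since $\tau^2/2\le L$,
$$\sum_{i\ne j}\mathbb E[T_{ji}^{1+\theta}\mid\mathbf g_j]\le2p_1^\theta e^{\theta(1+\theta)\tau^2/2}\le2n^{-\theta^2}=:v.$$
Fix $\varepsilon\in(0,1)$ and put $y=\theta^2\varepsilon/2$. The sum $\sum_{i\ne j}\min(T_{ji},y)$ has conditional variance at most $v$. Its conditional mean is within $y^{-\theta}v\to0$ of
$$\mathbb E[Y_j\mid\mathbf g_j]=1-p_j+o(1).$$
By Bennett's inequality, it deviates from its conditional mean by more than $\varepsilon$ with conditional probability $O(n^{-2})$. Take a union bound over $j$. Finally, by (5.3), w.h.p. the truncation at $y$ changes no term. □

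The variables $T_{jj}$ are independent. Therefore
$$\text{(C) holds}\iff\max_j|T_{jj}-p_j|\xrightarrow{p}0.\tag{5.4}$$
Since $Z_j/z=Y_j+T_{jj}$, Lemma 5.2 and (5.4) prove sufficiency. □

## 6 Necessity of the conditions in Theorem 1.3

Suppose that (1.1) holds and the word $n$ is regular. Theorem 1.2 gives $D(\tau)\to0$.

*Step 1: $\tau^2\le2L$ for large $d$.* The words with $\ell_i>L+1$ have total mass at most $1/e$. If $\tau^2>2L$ along a subsequence, then $D(\tau)\ge(1-1/e)\Phi(-2/\tau)$ there. This contradicts $D(\tau)\to0$.

*Step 2: $\eta\to0$.* Suppose not. We first show that, for some $\varepsilon>0$ and along some subsequence,
$$P(R^2\ge\tau^2+\varepsilon)\ge n^{-2/5}.\tag{6.1}$$
Put $U=R^2-\tau^2$. We may assume that either $s^2L\ge2\varepsilon$, or $s^2L\to0$ and $\kappa\sqrt L\ge8\varepsilon$.

In the first case, write $U=s^2(\xi_1^2-1)+U'$, where $U'$ is a centered quadratic form independent of $\xi_1$. We have $P(\xi_1^2-1\ge L/2)=n^{-1/4+o(1)}$ and $P(U'\ge0)\ge c_0$. This gives (6.1).

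In the second case, put $\lambda=\sqrt L/(4\kappa)$, so that $\lambda s^2\to0$. Lemma 2.1(i) gives $\mathbb Ee^{\lambda U}\ge n^{1/16}$ and $\mathbb Ee^{2\lambda U}\le n^{1/2}$. By the Paley–Zygmund inequality, $e^{\lambda U}\ge n^{1/16}/2$ with probability at least $n^{-3/8}/4$. On that event $U\ge\kappa\sqrt L/8\ge\varepsilon$ for large $d$, and (6.1) follows.

Let $J$ consist of the last $\lceil\sqrt n\rceil$ words. Their total mass tends to zero. Let $j^*$ maximize $\tau_j$ over $J$. By (6.1), w.h.p. $\tau_{j^*}\ge u:=\sqrt{\tau^2+\varepsilon}$. The variables $\xi_i=X_{j^*i}/\tau_{j^*}$, $i\notin J$, are i.i.d. standard normal, and
$$Z_{j^*}\ge F(\tau_{j^*}),\qquad\text{where }F(x)=\sum_{i\notin J}p_ie^{x\xi_i}.$$
The function $F$ is convex and $F(0)\le1$. So on the event $\{F(u)\ge ze^{\varepsilon/4}\}$ we have $F(x)\ge ze^{\varepsilon/4}$ for all $x\ge u$.

Now $\mathbb EF(u)=(1-o(1))ze^{\varepsilon/2}$. If $\tau$ is bounded, then $\mathbb EF(u)^2\le e^{2u^2}$ is bounded. By the Paley–Zygmund inequality, the event above has probability bounded away from zero. If $\tau\to\infty$, then $u-\tau\to0$, so $\Delta(u)\to0$ by Lemma 2.2. By (2.4), the event then holds w.h.p. One of these alternatives occurs along a further subsequence, and both contradict (1.1). Thus (A) holds.

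*Step 3: condition* (B). Fix $\varepsilon>0$ and write $b_i=b_i(\varepsilon)$. Let $I$ consist of the first $\lceil n/2\rceil$ words, and now let $J=\mathcal W\setminus I$. Then $|J|\ge n/3$, and $p_j\le2/n$ for $j\in J$. For $i\in I$ and $j\in J$, let $h_{ij}$ be the indicator that $X_{ji}>b_i$ and $\mathbf g_j$ is typical. Put
$$a_i=\sum_{j\in J}\mathbb E[h_{ij}\mid\mathbf g_i],\qquad N=\sum_{i\in I}\sum_{j\in J}\frac{h_{ij}}{\max(1,a_i)},\qquad \mu=\mathbb EN.$$
By (2.2), $a_i\ge|J|\,\bar\Phi(b_i/\|\mathbf M\mathbf g_i\|_2)-2n^{-3}$. The terms of $\Lambda(\varepsilon)$ are nonincreasing in $i$. Hence
$$\mu=\sum_{i\in I}\mathbb E\min(1,a_i)\ge\Lambda(\varepsilon)/6-2n^{-2}.\tag{6.2}$$

Expand $\mathbb EN^2$ over pairs $(i,j)$, $(i',j')$.

1) Pairs with $i\ne i'$ and $j\ne j'$ are independent and contribute at most $\mu^2$.

2) Identical pairs contribute at most $\mu$.

3) Pairs with $i=i'$ and $j\ne j'$ are independent given $\mathbf g_i$. They contribute at most $\sum_{i\in I}\mathbb E\min(1,a_i)^2\le\mu$.

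4) For pairs with $j=j'$ and $i\ne i'$, condition on $\mathbf g_i$ and a typical $\mathbf g_j$. Markov's inequality gives, for large $d$,
$$\sum_{i'\in I}P(X_{ji'}>b_{i'}\mid\mathbf g_j)\le\mathbb E[Y_j\mid\mathbf g_j]/\varepsilon\le2/\varepsilon.$$
So these pairs contribute at most $2\mu/\varepsilon$.

Altogether,
$$\mathbb EN^2\le\mu^2+(2+2/\varepsilon)\mu.$$

Let $E_{ij}$ be the event
$$\sum_{k\ne i,j}T_{jk}\ge1-p_i-p_j-\varepsilon/2.$$
By Lemma 2.2, $\Delta(u)\to0$ uniformly over $|u^2-\tau^2|\le16\eta$. By (2.4), it follows that $P(E_{ij}\mid\mathbf g_i,\mathbf g_j)\to1$, uniformly in $i$, $j$, $\mathbf g_i$ and typical $\mathbf g_j$.

Define $N'$ as $N$, with $h_{ij}1_{E_{ij}}$ in place of $h_{ij}$ in the numerators. Then $N'\le N$, and $\mathbb EN'\ge\mu/2$ for large $d$. Hence
$$P(N'>0)\ge\frac{\mu}{4(\mu+2+2/\varepsilon)}.$$
If $N'>0$, then for some $i\in I$ and $j\in J$,
$$Z_j/z\ge(p_i+\varepsilon)+(1-p_i-2/n-\varepsilon/2)\ge1+\varepsilon/4.$$
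So (1.1) forces $\mu\to0$, and (6.2) gives (B).

*Step 4: condition* (C). Lemma 5.2 now applies. Together with (1.1) and (5.4), it gives (C). □

**Remark 6.1.** Regularity is needed in the converse. Take $n=d$ even, $p_i=1/n$ and $\mathbf\Sigma=\sigma^2\mathbf I$ with $\tau^2=d\sigma^4=36L$. Let $\mathbf Q$ rotate $d/2$ orthogonal planes through a common angle, chosen so that $t=19L$. This is possible for large $d$, and $z=n^{18}$.

Then $X_{jj}=t\|\mathbf g_j\|_2^2/d$, so $\max_j|T_{jj}-1|\xrightarrow{p}0$. Also, w.h.p. $\max_{i\ne j}X_{ji}\le13L$, so $\max_jY_j\le n^{-5}$. Thus (1.1) holds although (A) fails. In this model every word is almost certain to predict itself.

## 7 Thresholds in Corollary 1.1

Since $p_1\to0$ and $t$ is bounded above, all words are regular. Since $p_1\to0$, condition (C) also reduces to
$$\sum_kP(X_{kk}>b_k(\varepsilon))\to0\quad\text{for every }\varepsilon>0.\tag{7.1}$$

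*Step 1: one word.* Draw $k$ with probabilities $p_k$. Then $\ell_k/L$ converges in law to 1 if $\alpha>0$, and to the uniform law on $[0,1]$ if $\alpha=0$. The argument of $\Phi$ in $D(\tau)$ is
$$\frac L\tau\Big(\frac{\beta_0^2}2-\frac{\ell_k}L+o(1)\Big),$$
and $L/\tau\to\infty$. For $\alpha>0$, $D(\tau)$ therefore tends to 0 if $\beta_0<\sqrt2$ and to 1 if $\beta_0>\sqrt2$. For $\alpha=0$ it tends to $\min\{1,\beta_0^2/2\}$. Theorem 1.2 gives the assertions on $Z_j$.

*Step 2: all words, $\alpha>0$.* By Theorem 1.3, we may assume $\eta\to0$ and $\beta_0\le\sqrt2$. With $r_k=(\log k)/L$, we have uniformly in $k$
$$b_k(\varepsilon)=\big(\beta_0^2/2+\alpha+(1-\alpha)r_k+o(1)\big)L.$$

If $\beta_0=0$, then $\tau^2=o(L)$ and $b_k(\varepsilon)\ge\alpha L/2$. By (2.2), each term of $\Lambda(\varepsilon)$ is $O(n^{-4})$. By Lemma 2.1(i) with $\lambda=4/\alpha$, each term in (7.1) is at most $n^{-2+o(1)}$. So (A)–(C) hold.

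Let $\beta_0>0$, and put
$$f(r)=\frac{(\beta_0^2/2+\alpha+(1-\alpha)r)^2}{2\beta_0^2}.$$
Suppose first that $f(r)>1+r$ on $[0,1]$. By (2.2), the $k$-th term of $\Lambda(\varepsilon)$ is at most $n^{1-f(r_k)+o(1)}+2n^{-4}$. By Lemma 2.1(i) with the bounded value $\lambda=b_k(\varepsilon)/(2\tau^2)$, the $k$-th term in (7.1) is at most $n^{-f(r_k)/2+o(1)}$. Both bounds are $O(k^{-1}n^{-c})$ for some $c>0$, so (B) and (C) hold.

Suppose instead that $f(r)<1+r$ for some $r\in[0,1]$. The first $\lfloor n^r\rfloor$ terms in (2.3) are each at least $\min\{1,n^{1-f(r)+o(1)}\}$, so (B) fails.

Completing the square shows that $f(r)-(1+r)$ has the sign of $q(r)-\beta_0$, where
$$q(r)=\sqrt2\big(\sqrt{1+r}-\sqrt{1-\alpha+\alpha r}\big).$$
The derivative $q'(r)$ has the sign of $\alpha(1-\alpha)r+1-\alpha-\alpha^2$. So $q$ attains its minimum on $[0,1]$ at $r=0$ if $\alpha\le(\sqrt5-1)/2$, and at $r=1$ if $\alpha\ge1/\sqrt2$. In between, it does so at
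$$r=\frac{\alpha^2+\alpha-1}{\alpha(1-\alpha)}.$$
In each case the minimum equals $\beta_*(\alpha)$, which is less than $\sqrt2$. This proves (i).

*Step 3: all words, $\alpha=0$.* Now $1/p_k=k(L+O(1))$ and $1/p_k\ge kL$. Put $K=\log L-\sqrt2H$.

If (1.1) holds, then (A) gives $s^2L\to0$, and (5.2) reads
$$\tau^2/2+\log(\varepsilon L)+o(1)\ge\sqrt2H(1-L^{-1}\log L).$$
Since $\tau^2/2\le H/\sqrt2$, we get $H=O(\log L)$, and hence $\tau\to0$. It follows that $\liminf K\ge\log(1/\varepsilon)$ for every $\varepsilon>0$, that is, $K\to+\infty$.

Conversely, let $K\to+\infty$ and $s^2L\to0$. Then $\tau\to0$ and $\kappa\sqrt L\le\tau s\sqrt L\to0$, so (A) holds. Put $x_k=2(K+\log(\varepsilon k))$. For large $d$ and all $k$, we have $x_k\ge1$ and
$$(\tau+s\sqrt{2x_k})\sqrt{2L+2x_k}\le\sqrt2H+x_k/2=\log(\varepsilon kL)\le b_k(\varepsilon).$$
By (2.1), the $k$-th term of $\Lambda(\varepsilon)$ is at most $2e^{-x_k}=2e^{-2K}(\varepsilon k)^{-2}$. This gives (B). Finally, $\mathbb Ee^{2X_{kk}}$ is bounded, so the $k$-th term in (7.1) is $O((kL)^{-2})$. This gives (C) and proves (ii). □
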